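\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Fixed-point learning of determinantal point processes\\ can freeze before the maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
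The Picard iteration of Mariet and Sra fits the kernel of a determinantal point process (DPP) by an update that, at unit step-size, never lowers the likelihood. We show that this guarantee cannot be upgraded to convergence to a local maximum, or even to a stationary point. Our main results are the following. (a) For constant step-sizes $a\le4$, a nondegenerate local maximum attracts a set of starts of positive measure if and only if its marginal kernel does not have both $0$ and $1$ as eigenvalues. Hence, given unlimited data from an irreducible DPP that returns neither the empty set nor the whole ground set, the iteration misses the optimal likelihood from almost every start. (b) On an $N$-item instance with a single stationary point, a Wishart start leaves, with high probability, a permanent log-likelihood gap of order $N$, however the positive step-sizes are chosen. (c) If one of the $n\ge4$ training sets of that instance is replaced by the empty set, the optimal $L$-kernel becomes finite, but a gap of order $N$ survives for $e^n$ iterations under all step-sizes up to $n/2$.
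\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs) are a standard model for random subsets whose items repel one another~\citep{kt}. Their kernels are usually fitted by maximum likelihood. \citet{gillen} gave an EM algorithm for this task, and \citet{ms} replaced it by the one-line \emph{Picard iteration}, which they proved to be monotone at unit step-size. The iteration has since been adapted to Kronecker kernels~\citep{kron} and to continuous DPPs~\citep{fanuel}, and \citet{kh} have proposed a related minorization scheme.

Our paper asks where the iteration ends up. Global optimality is too much to hope for. The problem is NP-hard~\citep{gjwx}, the likelihood has many critical points~\citep{bmru,fsz}, and even the existence of an optimal $L$-kernel requires conditions on the data~\citep{cp}. These obstacles belong to the objective, however, and they leave open the natural guess that a randomly started Picard iteration finds a \emph{local} maximum. The one negative theorem we know about the iteration itself concerns a single long step, which can preserve positive definiteness and still lose likelihood~\citep[Thm.~A.10]{sra26}.

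We show that the guess is false, and we identify the nondegenerate maxima at which it fails.
\begin{itemize}
\item[(a)] For constant step-sizes $a\le4$, a nondegenerate maximum has a basin of measure zero exactly when its marginal kernel has both $0$ and $1$ as eigenvalues (Theorem~\ref{thm:main}). With enough data from an irreducible DPP, the optimal likelihood is therefore approached from a set of starts of positive measure if and only if the DPP can return the empty set or the full set (Corollary~\ref{cor:true}).
\item[(b)] Tuning the step-size cannot remove the failure. If all training sets have the same size $r$, with $0<r<N$, then every rank-$r$ projection of nonzero likelihood traps the iteration under all positive step-sizes (Theorem~\ref{thm:trap}). On one such instance, which has a unique stationary point, the Wishart initialization of \citet{ms} leaves a constant fraction of the initial gap forever, with high probability (Corollary~\ref{cor:wishart}).
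\item[(c)] Replacing one of the $n$ training sets by the empty set makes the optimal $L$-kernel finite. For step-sizes up to $n/2$, the obstructions in (b) then last for $e^{\Omega(n)}$ iterations.
\end{itemize}
The smallest case is already instructive. With two items and the single training set $\{1\}$, the probability that the iterates assign to $\{1\}$ stays bounded away from one for \emph{every} non-diagonal start.

Two results from optimization are the closest precedents. The Picard direction is the affine-scaling direction of semidefinite programming, and \citet{mura} constructed a semidefinite program on which affine scaling converges to a non-optimal point. \citet{cls} showed that Bregman methods with separable kernels can remain near non-stationary boundary points for any prescribed finite time. The trapping in (b) is permanent and does not depend on the step rule, and the failure in (a) holds for almost every start on a whole class of statistical models.

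\subsection{Background and problem setup}
All kernels are real symmetric matrices indexed by $\Yc=\{1,\dots,N\}$. We write $\|\cdot\|$ for the operator norm, $\fro{\cdot}$ for the Frobenius norm, $L_Y$ for a principal submatrix, and $I_Y$ for the diagonal projection onto the coordinates in $Y$. A \emph{marginal kernel} is an element of $\Kc=\{K:0\preceq K\preceq I\}$. It defines the DPP
\[
 \Pc_K(Y)=(-1)^{|Y^c|}\det(K-I_{Y^c}),\qquad\text{for which}\quad \sum\nolimits_{Y\supseteq A}\Pc_K(Y)=\det K_A .
\]
When $K=L(I+L)^{-1}$ with $L\succeq0$, this reads $\Pc_K(Y)=\det L_Y/\det(I+L)$. A kernel is \emph{irreducible} if the graph of its nonzero off-diagonal entries is connected.

We represent the data by a distribution $p$ on subsets of $\Yc$, usually the empirical distribution of $n$ training sets. The average log-likelihood is
\[
 f(K)=\sum\nolimits_{Y:\,p(Y)>0}p(Y)\log\Pc_K(Y),\qquad \phi(L)=f\bigl(L(I+L)^{-1}\bigr).
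\]
Since $e^f$ is continuous on $\Kc$, we have $f^*:=\max_{\Kc}f=\sup_{L\succ0}\phi$. Thus the \emph{gap} $f^*-\phi(L)$ is the same in both parametrizations.

A kernel $K$ with $f(K)>-\infty$ is \emph{stationary} if $\ip{\nabla f(K)}{K'-K}\le0$ for all $K'\in\Kc$. Given $K^*\in\Kc$, choose an orthonormal basis in which
\begin{equation}\label{eq:blocks}
 K^*=\diag(I,K_2,0),\qquad 0\prec K_2\prec I,
\end{equation}
with blocks of sizes $N_1,N_2,N_3\ge0$. Let $\Mc\subseteq\Kc$ be the manifold of kernels in which the eigenvalues $1$ and $0$ have multiplicities $N_1$ and $N_3$. We call $K^*$ a \emph{nondegenerate maximum} if $f(K^*)>-\infty$,
\begin{equation}\label{eq:nondeg}
 \nabla f(K^*)=\diag(\Gamma_1,0,-\Gamma_3)\quad\text{with }\Gamma_1,\Gamma_3\succ0,
\end{equation}
and the Hessian of $f|_{\Mc}$ at $K^*$ is negative definite. These are the usual conditions of strict complementarity and second-order sufficiency.

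\subsection{The Picard iteration}
Let $U_Y$ be the indicator matrix with $U_Y^\top LU_Y=L_Y$. The iteration of \citet{ms} is
\begin{equation}\label{eq:picard}
 L_{k+1}=L_k+a_kL_k\Delta(L_k)L_k,\qquad
 \Delta(L)=\nabla\phi(L)=\sum\nolimits_Yp(Y)U_YL_Y^{-1}U_Y^\top-(I+L)^{-1}.
\end{equation}
A \emph{run} is any sequence of positive definite matrices obeying~\eqref{eq:picard} with step-sizes $a_k>0$. The step-sizes may depend on the data and on $L_0$ in any way. Steps $a_k\le1$ always give a run, by \citet[Prop.~2.1]{ms} and convexity of the cone. We write $K_k=L_k(I+L_k)^{-1}$ for the iterates and $t_k=\sum_{j<k}a_j$. (The symbol $K_2$ will always mean the block in~\eqref{eq:blocks}.)

Let $\Sigma_Y=L-LU_YL_Y^{-1}U_Y^\top L$ be the Schur complement of $L_Y$, padded with zeros. As $L(I+L)^{-1}L=L-K$,
\begin{equation}\label{eq:schur}
 L\Delta L=K-\sum\nolimits_Yp(Y)\Sigma_Y .
\end{equation}

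\section{The iteration near the boundary}
We begin with the intuition. To first order in $a$, a step moves $K$ by $aK(I-K)\nabla f(K)K(I-K)$. An eigenvalue that is heading to $0$ or to $1$ is at distance about $1/k$ from its target after $k$ steps. Its eigenvector can then turn towards that of an interior eigenvalue at speed $1/k$, which is not summable. It can turn towards an eigenvector at the opposite end of the spectrum only at speed $1/k^2$, which is summable. This last rotation freezes whether or not it has reached the optimum. A proof must also control indirect rotation through the interior eigenspaces, and block Cholesky coordinates make that possible.

Fix $K^*\in\Kc$ and work in the basis~\eqref{eq:blocks}, omitting empty blocks. Every $L\succ0$ factors uniquely as
\[
 L=VDV^\top,\qquad
 V=\begin{pmatrix}I&0&0\\x&I&0\\z&y&I\end{pmatrix},\qquad D=\diag(E^{-1},M,F),\qquad E,M,F\succ0 .
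\]
Put $w=(E,F,M,x,y,z)$. Let $w^*$ be the point with $M=M_*:=K_2(I-K_2)^{-1}$ and all other components zero.

\begin{prop}\label{prop:chart}
The map $w\mapsto K$ extends to an analytic diffeomorphism from a neighborhood of $w^*$ onto a neighborhood of $K^*$ in the symmetric matrices. In this chart, $\Kc$ is $\{E,F\succeq0\}$, its interior is $\{E,F\succ0\}$, and $\Mc$ is $\{E=0,F=0\}$. The tangent space of $\Mc$ at $K^*$ consists of the matrices whose $(1,1)$ and $(3,3)$ blocks vanish.
\end{prop}
\begin{proof}
Let $J=\diag(E,I,I)$, $\bar D=\diag(I,M,F)$ and $W=JV^{-1}+\bar DV^\top$. Then $I+L=VJ^{-1}W$, so
\begin{equation}\label{eq:chart}
 I-K=W^{-1}JV^{-1},\qquad K=W^{-1}\bar DV^\top .
\end{equation}
These expressions are analytic near $w^*$, where $W$ is invertible. The differential at $w^*$ is
\begin{gather*}
 dK_{11}=-dE,\qquad dK_{22}=(I-K_2)\,dM\,(I-K_2),\qquad dK_{33}=dF,\\
 dK_{21}=(I-K_2)\,dx,\qquad dK_{32}=dy\,K_2,\qquad dK_{31}=dz,
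\end{gather*}
which is invertible. By~\eqref{eq:chart}, $I-K$ and $K$ have the nullities of $E$ and $F$ respectively. When $E$ is invertible, $0\prec K\prec I$ is equivalent to $VDV^\top\succ0$, that is, to $E,F\succ0$. Taking closures describes $\Kc$, and the claims about $\Mc$ follow.
\end{proof}

Write $\psi(w)=f(K(w))$, and define
\begin{gather*}
 g_1=-\partial_E\psi,\qquad g_2=\partial_M\psi,\qquad g_3=-\partial_F\psi,\\
 g_{21}=\tfrac12(\partial_x\psi+y^\top\partial_z\psi),\qquad g_{32}=\tfrac12\partial_y\psi,\qquad g_{31}=\tfrac12\partial_z\psi .
\end{gather*}

\begin{prop}\label{prop:step}
If $L\succ0$ has coordinates $w$ and $L'=L+aL\Delta L\succ0$, then the coordinates of $L'$ are given by
\begin{equation}\label{eq:step}
\begin{aligned}
 (E')^{-1}&=E^{-1}+ag_1, & x'&=x+aMg_{21}E',\\
 M'&=M+aMg_2M-a^2Mg_{21}E'g_{21}^\top M,\quad & y'&=y+aF\tilde g_{32}(M')^{-1},\\
 F'&=F-aF\tilde g_3F, & z'&=z+y(x'-x)+aFg_{31}E',
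\end{aligned}
\end{equation}
where $\tilde g_{32}=g_{32}-ag_{31}E'g_{21}^\top M$ and $\tilde g_3=g_3+ag_{31}E'g_{31}^\top+a\tilde g_{32}(M')^{-1}\tilde g_{32}^\top$. Conversely, $L'\succ0$ whenever these formulas give $E',M',F'\succ0$.
\end{prop}
\begin{proof}
Let $\tilde\Delta=V^\top\Delta V$ and $\omega=V^{-1}dV$. Then $d\phi=\ip{\tilde\Delta}{dD}+2\ip{\tilde\Delta D}{\omega}$, while $dx=\omega_{21}$, $dy=\omega_{32}$ and $dz=\omega_{31}+y\omega_{21}$. Comparing coefficients gives $E^{-1}\tilde\Delta_{11}E^{-1}=g_1$, $\tilde\Delta_{22}=g_2$, $\tilde\Delta_{33}=-g_3$, and $(\tilde\Delta D)_{ij}=g_{ij}$ for $i>j$. Hence
\[
 V^{-1}L'V^{-\top}=D+aD\tilde\Delta D=
 \begin{pmatrix}E^{-1}+ag_1&*&*\\aMg_{21}&M+aMg_2M&*\\aFg_{31}&aFg_{32}&F-aFg_3F\end{pmatrix}.
\]
Block elimination writes this symmetric matrix as $\tilde VD'\tilde V^\top$, where $D'=\diag((E')^{-1},M',F')$, $\tilde V_{21}=aMg_{21}E'$, $\tilde V_{31}=aFg_{31}E'$ and $\tilde V_{32}=aF\tilde g_{32}(M')^{-1}$. Finally, $V'=V\tilde V$.
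\end{proof}

If $K^*$ is a nondegenerate maximum, then at $w^*$ we have $g_1=\Gamma_1$, $g_3=\Gamma_3$, and the other $g$'s vanish. Writing $E'=(I+aEg_1)^{-1}E$, we see that for fixed $a$ the update $w\mapsto w'$ is analytic near $w^*$ and fixes $w^*$.

\subsection{Convergence analysis}
For a constant step-size $a$, the \emph{basin} of $K^*$ is the set of $L_0\succ0$ that generate a run with $K_k\to K^*$.

\begin{theorem}\label{thm:main}
Let $p$ be arbitrary, and let $K^*$ be a nondegenerate maximum.
\begin{enumerate}
\item[(i)] If at most one of $0$ and $1$ is an eigenvalue of $K^*$, its basin has nonempty interior for every $0<a\le4$.
\item[(ii)] If both are eigenvalues, its basin has Lebesgue measure zero for every $a>0$, with at most one exceptional value. That value exceeds $4$, and there is none when $K^*$ is a projection. Moreover, for $0<a\le4$ there is a nonempty open set of starts from almost all of which $K_k$ converges to a non-stationary kernel.
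\end{enumerate}
\end{theorem}

The proof rests on a lemma about recursions with a fast variable $m$, a slow variable $s$ and a frozen variable $z$. Separating the first two is a familiar device from two-time-scale stochastic approximation~\citep{borkar}. Any of the three may have dimension zero.

\begin{lemma}\label{lem:scales}
Let $v=(m,s,z)$, and let $\Ac,\Bc,\Cc$ be smooth functions of $(v,h)$ near the origin that vanish there. Subscripts on them denote derivatives at the origin. Consider
\begin{equation}\label{eq:scales}
 m_{k+1}=m_k+\Ac(v_k,h),\quad s_{k+1}=s_k+h\Bc(v_k,h),\quad z_{k+1}=z_k+h\Cc(v_k,h),\qquad h=1/k,
\end{equation}
under the following assumptions:
\begin{enumerate}
\item[(H1)] $I+\Ac_m$ has spectral radius less than one;
\item[(H2)] the eigenvalues of $S=\Bc_s-\Bc_m\Ac_m^{-1}\Ac_s$ have negative real parts;
\item[(H3)] $\Cc_v=0$, and $\Cc(v,0)=0$ whenever $\Bc(v,0)=0$.
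\end{enumerate}
For every neighborhood $\Uc$ of $0$ there are an open neighborhood $\Omega$ of $0$ and an integer $k_*$ such that, for each $k_0\ge k_*$, every solution with $v_{k_0}\in\Omega$ stays in $\Uc$ and converges. If $\dim z=0$, the limit is $0$. If $\dim z>0$, the limit is $0$ only for a null set of $v_{k_0}\in\Omega$.
\end{lemma}
\begin{proof}
\emph{Normal form.} By (H1) and (H2), the derivative of $(\Ac,\Bc)$ in $(m,s)$ is invertible. So at $h=0$ the equations $\Ac=0$, $\Bc=0$ define a smooth graph $(m,s)=\theta(z)$, on which $\Cc$ also vanishes. Replace $(m,s)$ by $(m,s)-\theta(z)$. We have $\theta(z+h\Cc)-\theta(z)=hR\,\Cc$ for a smooth matrix function $R$, and $\Cc_v=0$. Hence the substitution preserves both the form~\eqref{eq:scales} and the derivatives in $(m,s)$ at the origin. Next replace $m$ by $m+\Ac_m^{-1}\Ac_ss$, which also preserves the form. Now $\Ac,\Bc,\Cc$ vanish on $\{m=0,s=0,h=0\}$, and their linear parts in $v$ are $\Ac_mm$, $\Bc_mm+Ss$ and $0$.

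Choose $0<\gamma<1/4$ and norms such that $|(I+\Ac_m)m|\le(1-4\gamma)|m|$ and, for small $h\ge0$, $|(I+hS)s|\le(1-4\gamma h)|s|$. The second norm comes from the Lyapunov equation for $S$. Scale the first so that $|\Bc_mm|\le\gamma|m|$, and use the maximum norm on products. On a small ball $\Uc'\subseteq\Uc$, and for small $h$, the differences between $\Ac,\Bc$ and their linear parts are $\gamma$-Lipschitz in $v$. So if two points of $\Uc'$ differ by $\delta v$, their successors satisfy
\begin{equation}\label{eq:contract}
 |\delta m'|\le(1-3\gamma)|\delta v|,\qquad|\delta s'|\le(1-2\gamma h)|\delta v| .
\end{equation}

\emph{Convergence.} Write $u=(m,s)$. Comparing $v$ with $(0,0,z)$ gives, for some constant $C\ge1$,
\[
 |m'|\le(1-3\gamma)|u|+Ch,\qquad|s'|\le(1-2\gamma h)|u|+Ch^2,\qquad|z'-z|\le Ch(|u|+h).
\]
For small $\eps>0$ take $\Omega=\{|v|<\eps\}$ and $k_*\ge C/(\gamma\eps)$. The sequence $b_k=\eps(k_0/k)^\gamma$, $k\ge k_0$, satisfies
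\[
 C/k\le\gamma b_k,\qquad b_{k+1}\ge(1-\gamma/k)b_k,\qquad\sum\nolimits_{j\ge k}b_j/j\le2b_k/\gamma .
\]
Induction now gives $|u_k|\le b_k$, $|z_{k+1}-z_k|\le2Cb_k/k$ and $|v_k|\le(1+4C/\gamma)\eps$, and the last bound keeps $v_k$ in $\Uc'$. Thus $u_k\to0$ and $z_k$ converges.

\emph{Solutions that tend to zero.} For such a solution, summing the increments of $z$ from $k$ to infinity gives $|v_k|\le(4C/\gamma)b_k$. Take two of them, with difference $\delta v_k$. Since $\Cc_v=0$ and $h\le b_k$, the derivative of $\Cc(\cdot,h)$ is $O(b_k)$ on the segment joining them. Hence
\[
 |\delta z_{k+1}-\delta z_k|\le C'(b_k/k)|\delta v_k|,
\]
with $C'$ independent of $\eps$ and $k_0$. Together with~\eqref{eq:contract}, this gives $|\delta v_{k+1}|\le(1+C'b_k/k)|\delta v_k|$. We may assume $2C'\eps/\gamma\le1/4$, and then $|\delta v_k|\le2|\delta v_{k_0}|$ for all $k$. As $\delta z_k\to0$, summing once more yields $|\delta z_{k_0}|\le\frac12|\delta v_{k_0}|$, so $|\delta z_{k_0}|\le|\delta u_{k_0}|$. The initial values of these solutions therefore lie on the graph of a Lipschitz map $u\mapsto z$, which is null when $\dim z>0$.
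\end{proof}

\begin{proof}[\textbf{Proof (Thm.~\ref{thm:main})}]
\emph{Step 1: preimages of null sets.} We follow the globalization scheme used for saddle points by \citet{lee}. The map $T(L)=L+aL\Delta L$ is analytic on the positive definite cone. By~\eqref{eq:schur}, its differential at $L=\ell I$ multiplies the $(i,j)$ entry by
\[
 1+a(1+\ell)^{-2}-a\,p(\{Y:i\notin Y,\ j\notin Y\}).
\]
These factors are all nonzero for all but finitely many $\ell$. So the Jacobian determinant of $T$ vanishes only on a null set, and preimages of null sets under $T$ are null.

\emph{Step 2: curvature in $M$.} Let $H\succ0$ be minus the Hessian of $\psi$ at $w^*$ in the variables $M$ and $(x,y)$, with blocks $H_{11},H_{12},H_{21},H_{22}$. Let $\Lambda$ be the positive definite operator $X\mapsto M_*XM_*$. The eigenvalues of $\Lambda H_{11}$ are positive. Let $\mu$ be the largest, or $\mu=0$ if $N_2=0$. We claim that $\mu<1/2$.

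For symmetric $X\ne0$, move $M$ along $M(t)=M_*^{1/2}e^{tX}M_*^{1/2}$, keeping $V=I$ and $E,F$ fixed. If $E,F\succ0$, the Cauchy--Binet formula writes each $\det L_Y$ as a nonnegative combination of exponentials in $t$. Hence $\psi+\log\det(I+M(t))$ is convex in $t$. Near $t=0$ this persists in the limit $E,F\to0$. Since $g_2(w^*)=0$, we obtain
\[
 \ip{\dot M(0)}{H_{11}\dot M(0)}\le\frac{d^2}{dt^2}\Big|_{t=0}\log\det(I+M(t))=\tr\bigl(K_2X(I-K_2)X\bigr)<\tfrac12\fro{X}^2 .
\]
The last inequality holds because $\kappa(1-\kappa')+\kappa'(1-\kappa)<1$ for $\kappa,\kappa'\in(0,1)$. As $\fro X^2=\ip{\dot M(0)}{\Lambda^{-1}\dot M(0)}$, the claim follows. The exceptional step-size is $2/\mu$.

\emph{Step 3: the case $a\mu<2$.} This includes all $a\le4$. Put $P_k=E_k^{-1}/k$ and $Q_k=F_k^{-1}/k$, so that $E=hP^{-1}$ and $F=hQ^{-1}$. By~\eqref{eq:step},
\begin{equation}\label{eq:inverses}
 (E')^{-1}=E^{-1}+ag_1,\qquad(F')^{-1}=F^{-1}+a\hat g_3,\qquad\hat g_3:=\tilde g_3(I-aF\tilde g_3)^{-1}.
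\end{equation}
Therefore
\[
 E'=h(P+ahg_1)^{-1},\qquad P'=P+\tfrac{h}{1+h}(ag_1-P),\qquad Q'=Q+\tfrac{h}{1+h}(a\hat g_3-Q).
\]
So the update has the form~\eqref{eq:scales}, with $m=M-M_*$ and $s=(x,y,P-a\Gamma_1,Q-a\Gamma_3)$. At $h=0$, where the $g$'s are evaluated at $E=0$, $F=0$, the three functions are
\begin{align*}
 \Ac&=aMg_2M,\\
 \Bc&=\bigl(aMg_{21}P^{-1},\ aQ^{-1}g_{32}M^{-1},\ ag_1-P,\ ag_3+a^2g_{32}M^{-1}g_{32}^\top-Q\bigr),\\
 \Cc&=y\cdot aMg_{21}P^{-1}.
\end{align*}
They vanish at $v=0$. Hypothesis (H3) holds because $\Cc$ is the product of $y$ and the first component of $\Bc$. Hypothesis (H1) holds because $\Ac_m=-a\Lambda H_{11}$. For (H2), note that $y^\top\partial_z\psi$ vanishes to second order at $w^*$. Also, the derivatives in $(P,Q)$ of $\Ac$ and of the first two components of $\Bc$ vanish at $v=0$. Thus $S$ is block triangular, with diagonal blocks $-I$ and
\[
 -\Lambda'\bigl(H_{22}-H_{21}H_{11}^{-1}H_{12}\bigr),\qquad\text{where }\Lambda'(\xi,\zeta)=\tfrac12\bigl(M_*\xi\Gamma_1^{-1},\ \Gamma_3^{-1}\zeta M_*^{-1}\bigr).
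\]
Both $\Lambda'$ and the Schur complement are positive definite, so (H2) holds. We apply Lemma~\ref{lem:scales} with $\Uc$ compact and so small that $M,P,Q\succ0$ on it. Observe that $\dim z=N_1N_3$.

Fix $k_0\ge k_*$. The points $v_{k_0}\in\Omega$ describe a nonempty open set of matrices $L\succ0$. Since $T$ does not depend on $k$, we may use them as starts. Each generates a run with $E_k,F_k\to0$, along which $K_k$ converges to a point of $\Mc$ near $K^*$. If $N_1N_3=0$, that point is $K^*$. This proves~(i).

Let $N_1N_3>0$, and take any run with $K_k\to K^*$. Averaging the increments in~\eqref{eq:inverses} gives $P_k\to a\Gamma_1$ and $Q_k\to a\Gamma_3$, so $v_k\to0$. In particular $v_{k_0}\in\Omega$ for some $k_0\ge k_*$. By the lemma, $L_{k_0}$ belongs to a null set $Z_{k_0}$ that does not depend on the run. The basin lies in $\bigcup_{k_0}T^{-k_0}(Z_{k_0})$, which is null by Step~1.

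Consequently, almost every start in the open set above has a limit in $\Mc\setminus\{K^*\}$. A nondegenerate critical point is isolated, so for small $\Uc$ this limit is not critical for $f|_\Mc$. Hence it is not stationary.

\emph{Step 4: the case $a\mu>2$.} The differential of $w\mapsto w'$ at $w^*$ changes only the $M$ component, and it has the eigenvalue $1-a\mu<-1$. The classical cone argument applies. Split the space into the invariant subspaces for eigenvalues of modulus $>1$ and $\le1$, and write $\delta=(\delta^+,\delta^-)$ accordingly. In adapted norms, for some $\gamma>0$, the differential stretches $\delta^+$ by at least $1+4\gamma$ and $\delta^-$ by at most $1+\gamma$. On a small ball the nonlinear part is $\gamma$-Lipschitz in the maximum norm. If the difference of two orbits in the ball has $|\delta^+|>|\delta^-|$, this inequality persists and $|\delta^+|$ grows geometrically. So the points whose orbits never leave the ball lie on a Lipschitz graph of positive codimension. By Step~1, the basin is null.
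\end{proof}

\subsection{Data drawn from a DPP}
Nondegeneracy is automatic when there is enough data from an irreducible DPP (Prop.~\ref{prop:nondeg}). Theorem~\ref{thm:main} then becomes a statement about likelihood values alone.

\begin{cor}\label{cor:true}
Let $K^\circ\in\Kc$ be irreducible. Let $p$ be $\Pc_{K^\circ}$, or any sufficiently close distribution with the same support; almost surely, this includes the empirical distribution of $n$ independent samples for all large $n$. Fix $0<a\le4$. The set of $L_0$ that generate a run with $\phi(L_k)\to f^*$ has positive Lebesgue measure if and only if
\[
 \Pc_{K^\circ}(\emptyset)+\Pc_{K^\circ}(\Yc)>0 .
\]
\end{cor}
\begin{proof}
By Prop.~\ref{prop:nondeg}, $f$ has finitely many maximizers. All are nondegenerate and have the same $N_1,N_3$ as $K^\circ$. If $\phi(L_k)\to f^*$, then $K_k$ approaches this finite set. The update is continuous at each maximizer and fixes it, so $K_k$ converges to one of them. The set in question is thus a finite union of basins. Now apply Theorem~\ref{thm:main}, using $\Pc_{K^\circ}(\emptyset)=\det(I-K^\circ)$ and $\Pc_{K^\circ}(\Yc)=\det K^\circ$.
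\end{proof}

For example, a single draw from a positive distribution $\pi$ on $N\ge2$ items is a DPP, with the irreducible kernel $K^\circ_{ij}=\sqrt{\pi_i\pi_j}$. Given $\pi$ exactly, the unit-step iteration fails to learn it from almost every start.

\section{Lower bounds for adaptive step-sizes}
We now allow the step-size to vary. Throughout this section,
\[
 p=(1-\eta)p_0+\eta\,\delta_\emptyset,\qquad0\le\eta\le\tfrac14,
\]
where all sets in the support of $p_0$ have the same size $r$, with $0<r<N$. For $\eta>0$ every maximizer satisfies $K\prec I$, so the optimal $L$ is finite. We consider runs with $a_k\eta\le1/2$, which is \emph{no restriction} when $\eta=0$.

We will use two elementary facts. First, for $F\succ0$ and $b\ge0$, the inequality $s-bs^2\le s/(1+bs)$ shows that
\begin{equation}\label{eq:riccati}
 0\prec F'\preceq F-bF^2\quad\Longrightarrow\quad(F')^{-1}\succeq F^{-1}+bI .
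\end{equation}
Second, if $\tau_k=\tau_0+t_k$ with $\tau_0>0$, then
\begin{equation}\label{eq:sum}
 \sum_{j=i}^{k-1}\frac{a_j}{\tau_j}\Bigl(\frac1{\tau_{j+1}}+\eta\Bigr)\le\frac2{\tau_i}+\eta\log\frac{\tau_k}{\tau_i}.
\end{equation}
Indeed, the $j$th term equals $(1+a_j\eta)(\tau_j^{-1}-\tau_{j+1}^{-1})+\eta a_j/\tau_{j+1}$, and $a_j/\tau_{j+1}\le\log(\tau_{j+1}/\tau_j)$.

\subsection{Training sets of equal size}
\begin{theorem}\label{thm:trap}
Let $\Pi$ be any orthogonal projection of rank $r$ such that $\Pc_\Pi(Y)>0$ on the support of $p_0$. There is a constant $C$, depending only on $p_0$ and $\Pi$, such that every run with $a_k\eta\le1/2$ satisfies
\[
 \|K_k-\Pi\|\le C\bigl(\|K_0-\Pi\|+\eta\log(e+t_k)\bigr)\qquad\text{for all }k .
\]
\end{theorem}
\begin{proof}
Since $\|K_k-\Pi\|\le1$, it suffices to treat the case where the bracket is below a small constant. Use the chart at $K^*=\Pi$. It has no middle block, so $w=(E,F,z)$; put $\|w\|=\max(\|E\|,\|F\|,\|z\|)$.

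For $Y$ in the support of $p_0$, write $U_Y^\top=(R_1\ R_3)$ in the basis~\eqref{eq:blocks}. The block $R_1$ is square, and $\det(R_1)^2=\Pc_\Pi(Y)>0$. With $R=R_1^{-1}R_3$, at $z=0$ we have
\[
 \Pc_K(Y)=\det(R_1)^2\,\frac{\det(I+ERFR^\top)}{\det(I+E)\det(I+F)} .
\]
Hence $g_1=I$ and $g_3=I$ at $w=0$, $\eta=0$. By~\eqref{eq:chart}, $\Pc_K(\emptyset)=\det E/\det W$, so $\psi-\eta\log\det E$ is smooth in $(w,\eta)$ near zero. Thus there are $\rho\in(0,1)$ and $C_1$ such that, for $\|w\|,\eta\le\rho$ and $E\succ0$,
\[
 g_1\succeq\tfrac12I-\eta E^{-1},\qquad g_3\succeq\tfrac12I,\qquad\|g_{31}\|\le C_1 .
\]

Let $\eps=\max(\|w_0\|,4\eta)$, $\tau_k=4/\eps+t_k$ and $\ell_k=\frac14\min(\tau_k,1/\eta)$. We claim that $F_k^{-1}\succeq\frac14\tau_kI$ and $E_k^{-1}\succeq\ell_kI$, provided $\|w_j\|\le\rho$ for all $j<k$. Both hold for $k=0$. The first propagates by~\eqref{eq:step} and~\eqref{eq:riccati}, since $\tilde g_3\succeq g_3$. The second propagates because
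\begin{equation}\label{eq:ell}
 (1-a_k\eta)\ell_k+a_k/2\ \ge\ \ell_k+a_k/4\ \ge\ \ell_{k+1}.
\end{equation}
Under the same proviso, therefore, $\|E_k\|,\|F_k\|\le\eps$. Moreover $z_{j+1}-z_j=a_jF_jg_{31}E_{j+1}$, so~\eqref{eq:sum} gives
\[
 \|z_k-z_0\|\le16C_1\sum_{j<k}\frac{a_j}{\tau_j}\Bigl(\frac1{\tau_{j+1}}+\eta\Bigr)\le16C_1\Bigl(\frac\eps2+\eta\log(1+t_k)\Bigr).
\]
When the bracket in the theorem is small, these bounds establish the proviso by induction. The result follows because the chart is bi-Lipschitz near $w=0$.
\end{proof}

The projection $\Pi$ need not be stationary, and it can fit the data arbitrarily badly. Indeed, the admissible projections are dense among those of rank $r$, and some projection of rank $r$ gives a training set probability zero. On the other hand, $f^*\ge f(I/2)=-N\log2$. So for every $p_0$ and every prescribed gap, there is a nonempty open set of starts from which all runs keep that gap: forever if $\eta=0$, and for $e^{\Omega(1/\eta)}$ iterations if $\eta$ is small and $a_k\eta\le1/2$.

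\subsection{Wishart initialization}
The starts in Theorem~\ref{thm:trap} are already close to the boundary. We next give an instance on which well-spread random starts also fail, with constants that do not depend on $N$. Let $p_0=\delta_Y$, and partition matrices according to $(Y,Y^c)$:
\[
 L=\begin{pmatrix}A&B\\B^\top&L_{22}\end{pmatrix},\qquad X=A^{-1}B,\qquad\Sigma=L_{22}-X^\top AX .
\]

\begin{theorem}\label{thm:single}
For $p_0=\delta_Y$, the only stationary point of $f$ is $(1-\eta)I_Y$. If $\|L_0\|\le\beta$ and $A_0\succeq\beta^{-1}I$, then every run with $a_k\eta\le1/2$ satisfies
\[
 f^*-\phi(L_k)\ge c_\beta\,(1+t_k)^{-48\beta^4\eta}\,\fro{B_0}^2\qquad\text{for all }k,
\]
where $c_\beta>0$ depends only on $\beta$.
\end{theorem}
\begin{proof}
\emph{The stationary point.} We use the matching of marginals, as in \citet[Prop.~13]{bmru}. Let $R$ be diagonal. Differentiating $\phi(e^{tR}Le^{tR})$ shows that
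\[
 \ip{\nabla f(K)}{(I-K)RK+KR(I-K)}=2\ip{R}{(1-\eta)I_Y-K}
\]
for $0\prec K\prec I$. By continuity, this holds wherever $f$ is finite. The direction on the left is tangent to the manifold $\Mc$ through $K$, by Prop.~\ref{prop:chart}. So a stationary $K$ has the diagonal of $(1-\eta)I_Y$, and hence $K=\diag(K_Y,0)$. On such kernels $f=(1-\eta)\log\det K_Y+\eta\log\det(I-K_Y)$, the last term being absent if $\eta=0$. This function is strictly concave, with maximizer $K_Y=(1-\eta)I$.

\emph{The dynamics.} The Schur complement of $I+A$ in $I+L$ is $\Theta=I+\Sigma+X^\top A(I+A)^{-1}X$. Therefore
\begin{equation}\label{eq:theta}
 K_{12}=(I+A)^{-1}B\,\Theta^{-1},\qquad I-K_{22}=\Theta^{-1},\qquad f^*-\phi(L)\ge\log\det\Theta,
\end{equation}
where the inequality follows from $\phi(L)=\phi(\diag(A,0))-\log\det\Theta$. By~\eqref{eq:schur}, a step is
\begin{equation}\label{eq:single}
 L'=(1-a\eta)L+aK-a(1-\eta)\diag(0,\Sigma).
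\end{equation}
Let $Z=\binom{-X}{I}$, so that $LZ=\binom0\Sigma$. From $K=(I-K)L=L-L(I-K)L$, the first block of $KZ$ is $-K_{12}\Sigma$, and $Z^\top KZ=\Sigma-\Sigma\Theta^{-1}\Sigma$. The first block of $L'Z$ is $A'(X'-X)$, and $\Sigma'\preceq Z^\top L'Z$ by the minimum property of Schur complements. Hence
\begin{equation}\label{eq:XSigma}
 X'=X-a(A')^{-1}K_{12}\Sigma,\qquad\Sigma'\preceq\Sigma-a\Sigma\Theta^{-1}\Sigma .
\end{equation}

\emph{A priori bounds.} The hypotheses force $\beta\ge1$. Define
\[
 \lambda_0=\beta,\qquad\lambda_{k+1}=\lambda_k\Bigl(1-a_k\eta+\frac{a_k}{1+\lambda_k}\Bigr),\qquad\tau_k=1+t_k .
\]
By~\eqref{eq:single} and induction, $L_k\preceq\lambda_kI$. Then $K_k\succeq L_k/(1+\lambda_k)$, so $A_{k+1}\succeq(\lambda_{k+1}/\lambda_k)A_k$. It follows that $A_k\succeq\beta^{-2}\lambda_kI$. Since $X_k^\top A_kX_k\preceq\lambda_kI$, we get $\|X_k\|\le\beta$. The sequence $\Sigma_k$ decreases, so $I\preceq\Theta_k\preceq3\beta^2I$. Now~\eqref{eq:riccati} and~\eqref{eq:XSigma} give $\|\Sigma_k\|\le3\beta^2/\tau_k$.

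Clearly $\lambda_k\le\beta\tau_k$. For a lower bound, put $\ell_k=\frac14\min(4+t_k,1/\eta)\ge1$. If $\lambda_k\ge\ell_k$, then $\lambda_{k+1}\ge(1-a_k\eta)\ell_k+a_k/2\ge\ell_{k+1}$, as in~\eqref{eq:ell}. So $\lambda_k\ge\ell_k$ for all $k$, which yields
\[
 A_k\succeq\beta^{-2}I,\qquad\|A_k^{-1}\|\le4\beta^2(\tau_k^{-1}+\eta).
\]

\emph{Early steps.} Let $\tau_*=48\beta^4$, and let $k_1\in[1,\infty]$ be the first index with $\tau_{k_1}\ge\tau_*$. Take the inner product of $B'=(1-a\eta)B+aK_{12}$ with $B$. By~\eqref{eq:theta} and the Cauchy--Schwarz inequality,
\[
 \fro{B_{k+1}}\ge\Bigl(1-a_k\eta+\frac{a_k}{3\beta^2(1+\lambda_k)}\Bigr)\fro{B_k}.
\]
This factor is at least $e^{-2a_k\eta}$, and it is also at least $\lambda_{k+1}/(3\beta^2\lambda_k)$. Use the second bound for the step that reaches $k_1$ and the first for all earlier steps. As $\eta\le1/4$, we find that for $k\le k_1$,
\[
 \fro{X_k}\ge\fro{B_k}/\lambda_k\ge c_1\fro{B_0},\qquad c_1:=e^{-\tau_*/2}/(3\beta^3\tau_*).
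\]

\emph{Late steps.} By~\eqref{eq:theta}, $\fro{K_{12}}\le\fro X$. So~\eqref{eq:XSigma} gives
\[
 \fro{X_{k+1}-X_k}\le\eps_k\fro{X_k},\qquad\eps_k:=12\beta^4\,\frac{a_k}{\tau_k}\Bigl(\frac1{\tau_{k+1}}+\eta\Bigr).
\]
For $k\ge k_1$ we have $\eps_k\le24\beta^4/\tau_*=1/2$, and thus $1-\eps_k\ge e^{-2\eps_k}$. By~\eqref{eq:sum}, $\sum_{j=k_1}^{k-1}\eps_j\le\frac12+12\beta^4\eta\log\tau_k$. Combining the two phases,
\[
 \fro{X_k}\ge e^{-1}c_1\,\tau_k^{-24\beta^4\eta}\,\fro{B_0}\qquad\text{for all }k .
\]
Finally, $\Theta_k\succeq I+X_k^\top X_k/(1+\beta^2)$ and $\|X_k\|\le\beta$. Since $\log(1+s)\ge s/2$ on $[0,1]$, inequality~\eqref{eq:theta} bounds the gap from below by $\fro{X_k}^2/(2+2\beta^2)$.
\end{proof}

\begin{cor}\label{cor:wishart}
Let $N$ be even and $|Y|=N/2$. Let $L_0=GG^\top/N$, where $G$ is an $N\times N$ standard Gaussian matrix. There are absolute constants $c,C>0$ such that, with probability at least $1-Ce^{-cN}$, the bounds
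\[
 f^*-\phi(L_0)\le CN\qquad\text{and}\qquad f^*-\phi(L_k)\ge cN
\]
hold in both of the following situations:
\begin{enumerate}
\item[(i)] all training sets equal $Y$, and the run and the index $k$ are arbitrary;
\item[(ii)] one of $n\ge4$ training sets is empty and the others equal $Y$, the run has step-sizes at most $n/2$, and $k\le e^n$.
\end{enumerate}
\end{cor}
\begin{proof}
For $m\le N$, the singular values of an $m\times N$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$~\citep[Thm.~II.13]{ds}. Taking $t=\sqrt N/20$ gives the hypotheses of Theorem~\ref{thm:single} with $\beta=17$. Conditionally on the rows of $G$ indexed by $Y$, the quantity $\fro{B_0}^2$ is at least $\lambda_{\min}(A_0)/N$ times a $\chi^2$ variable with $N^2/4$ degrees of freedom. That variable exceeds $N^2/8$ except with probability $e^{-N^2/64}$, and then $\fro{B_0}^2\ge N/136$.

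In (i) we have $\eta=0$. In (ii) we have $\eta=1/n$ and $(1+t_k)^\eta\le e^2$. Theorem~\ref{thm:single} gives the lower bound in both cases. For the upper bound, $f^*\le0$ and $-\phi(L_0)\le\frac N2\log\beta+N\log(1+\beta)$.
\end{proof}

The order $N$ is sharp, since the monotone unit-step iteration never exceeds its initial gap. We have made no attempt to optimize the constants.

\section{Conclusions and future work}
Monotonicity says that the final gap of the Picard iteration is at most the initial one. In the worst case over data sets, Corollary~\ref{cor:wishart} shows that from a Wishart start this can be improved by no more than a constant factor, even with unlimited iterations and freely chosen positive step-sizes. The cause lies in the update, since the instance has only one stationary point. For constant step-sizes $a\le4$, Theorem~\ref{thm:main} determines exactly which nondegenerate maxima are affected.

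A kernel of nonzero likelihood can have both $0$ and $1$ as eigenvalues only if neither $\emptyset$ nor $\Yc$ has been observed. We have not determined how often such maxima occur on real data, or how much likelihood is lost there. Degenerate maxima and the exceptional step-size in Theorem~\ref{thm:main} remain open, as does the corresponding question for the algorithms of \citet{gillen} and \citet{kh}.

\appendix
\section{Nondegeneracy for irreducible kernels}
For $0\prec K^\circ\prec I$, nondegeneracy of the population likelihood is due to \citet[Thm.~8]{bmru}. We extend it to the boundary, reusing their shortest-path argument.

\begin{prop}\label{prop:nondeg}
Let $K^\circ\in\Kc$ be irreducible. If $p$ has the same support as $\Pc_{K^\circ}$ and is sufficiently close to it, then $f$ has finitely many maximizers. Each is a nondegenerate maximum with the same $N_1$ and $N_3$ as $K^\circ$.
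\end{prop}
\begin{proof}
First let $p=\Pc_{K^\circ}$. The maximizers are the kernels with $\Pc_K=p$, that is, those with the principal minors of $K^\circ$. Two positive definite matrices have the same principal minors if and only if they are conjugate by a diagonal sign matrix~\citep[Thm.~4.1]{kulesza}. Applying this to $I+K$ and $I+K^\circ$ shows that the maximizers are the sign conjugates of $K^\circ$. By symmetry it suffices to study $K^\circ$, which we write as in~\eqref{eq:blocks}.

Let $q(K)$ be the mass that $\Pc_K$ puts outside the support of $p$, and let $\chi(t)=t-1-\log t\ge0$. Then
\begin{equation}\label{eq:kl}
 f(K^\circ)-f(K)=q(K)+\sum\nolimits_{Y:\,p(Y)>0}p(Y)\,\chi\bigl(\Pc_K(Y)/p(Y)\bigr).
\end{equation}
As $K^\circ$ is critical on $\Mc$, the gradient has the block form in~\eqref{eq:nondeg}. To check the signs, recall that the size of a DPP sample is a sum of independent Bernoulli variables whose means are the eigenvalues of $K$~\citep[Thm.~7]{hough}. For a unit vector $u\in\ker K^\circ$, the kernel $K^\circ+tuu^\top$ produces the previously impossible size $N_1+N_2+1$ with probability $t\det K_2$. So~\eqref{eq:kl} gives $u^\top\Gamma_3u\ge\det K_2>0$. For a unit vector $u\in\ker(I-K^\circ)$, the kernel $K^\circ-tuu^\top$ and the size $N_1-1$ give $u^\top\Gamma_1u\ge\det(I-K_2)>0$ in the same way. Empty determinants equal one.

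The Hessian of $f|_\Mc$ is negative semidefinite. Suppose it vanishes on the velocity $H$ of a smooth curve in $\Mc$ through $K^\circ$. By~\eqref{eq:kl}, $\Pc_K(Y)$ has zero derivative along $H$ whenever $p(Y)>0$. The same holds when $p(Y)=0$, because $\Pc_K(Y)$ is then minimal at $K^\circ$. So every principal minor has zero derivative along $H$. Minors of order one give $H_{ii}=0$. For $i\ne j$, induct on the distance from $i$ to $j$ in the graph of $K^\circ$, and let $A$ be the vertex set of a shortest path between them. By induction, $H_A$ vanishes outside the positions $(i,j)$ and $(j,i)$. The matrix $K_A^\circ$ is tridiagonal in the path order. Hence the derivative of $\det K_A$ is $\pm2H_{ij}$ times the product of the nonzero entries along the path, and $H_{ij}=0$. Thus $H=0$, and $K^\circ$ is nondegenerate.

Now perturb $p$, keeping its support. The function $e^f$ is jointly continuous in $(p,K)$, so all maximizers lie near the sign conjugates of $K^\circ$. On a small box around $w^*$ in each of the corresponding charts, we still have $g_1,g_3\succ0$, and the Hessian in $(M,x,y,z)$ is still negative definite. Shrinking $E,F\succeq0$ towards zero increases $\psi$, so a maximizer lies on $\Mc$. By strict concavity there is at most one in each box. It is critical on $\Mc$, so its gradient has the block form~\eqref{eq:nondeg} in its own eigenbasis. The blocks $\Gamma_1,\Gamma_3$ remain positive definite by continuity.
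\end{proof}

\end{document}
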